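# Collapse of dual upper bounds over linear martingale families for optimal stopping under average value at risk

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the additive dual method for optimal stopping under average value at risk with tail mass $\alpha$. The filtration is Brownian, and rewards are nonnegative and continuous, with a square-integrable maximum that has no positive atoms. We ask when a linear space of martingales improves at all on the perfect foresight bound, which uses no martingale. Every finite-dimensional space has a positive critical level below which the improvement is exactly zero. For American calls, the smallest Wiener chaos degree $q(\alpha)$ giving an improvement is asymptotic to $\log(1/\alpha)$. This degree is the exact exponent of a curse of dimensionality. Fix $\alpha$ and consider the calls on the $2^d$ long–short baskets of $d$ independent factors. One common space of dimension $O(d^{q(\alpha)})$ gives an improvement bounded away from zero, whereas the average improvement tends to zero for all common spaces of dimension at most $d^{q(\alpha)-\varepsilon}$. If the pathwise maximum skips the dates before maturity at which the reward is below the risk threshold, then for Black–Scholes calls, $d$ martingales remove all but a fraction $O(\log(1/\alpha)^{-1/2})$ of the foresight bias.

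**Keywords** Model uncertainty · Optimal stopping · Dual representation · Wiener chaos · Curse of dimensionality

**Mathematics Subject Classification (2020)** 60G40 · 91G60 · 91G70 · 41A46

**JEL Classification** C63 · D81 · G13

## 1 Introduction

This paper concerns the optimal stopping problem
$$V_\alpha=\sup_\tau\,\sup\{E_Q[Y_\tau]:Q\ll P,\ dQ/dP\le 1/\alpha\}.\tag{1.1}$$
The inner supremum is the average value at risk $\rho_\alpha(Y_\tau)$, and a small $\alpha$ expresses strong model uncertainty. Belomestny and Krätschmer [3] extended the duality of Rogers [19] and Haugh and Kogan [9] to (1.1). For every number $m$ and every martingale $M$ starting at $0$, the expectation of
$$Z(m,M)=m+\frac1\alpha\sup_t\big((Y_t-m)^+-M_t\big)\tag{1.2}$$
is an upper bound for $V_\alpha$, and the best such bound is exact. Belomestny, Hübner and Krätschmer [2] turned this into an algorithm. They minimise the sample mean of $Z$ plus a multiple of its sample variance over a family of martingales, which in their experiments is a linear space.

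The convergence rates in [2] compare the output with the best member of the family. They do not say how good that member is. In [2, Table 2], where the basis stays fixed, the upper and lower bounds differ by less than 1% at $\alpha=0.5$ and by about 15% at $\alpha=0.001$. The choice $M=0$ is always available and gives the *perfect foresight bound* $\Pi_\alpha=\rho_\alpha(\sup_tY_t)$. We therefore ask:

*How large must a linear family be before the method does any better than perfect foresight?*

We work in a Brownian filtration, under the assumptions of Sect. 2. The answer has three parts.

- Every finite-dimensional space has a positive critical level. At or below it, the best bound equals $\Pi_\alpha$ (Theorem 3.1). Given fourth moments and a small enough $\alpha$, the penalised empirical minimiser of [2] is the zero martingale for all large samples (Theorem 3.3).
- For every reward, the Wiener chaos degree $q(\alpha)$ needed to beat $\Pi_\alpha$ exceeds $\frac12\log\frac1{64\alpha}$. For American calls, $q(\alpha)\sim\log(1/\alpha)$ (Theorem 4.1).
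- No other basis does essentially better. Suppose that one linear space has to serve the options on all long–short baskets of $d$ factors. For fixed $\alpha$ with $q(\alpha)<\infty$, the dimension needed for an average improvement that does not vanish as $d\to\infty$ is $d^{q(\alpha)+o(1)}$ (Theorem 4.2).

For calls, the required dimension is thus $d^{(1+o(1))\log(1/\alpha)}$, where first $d\to\infty$ and then $\alpha\to0$. This cost comes from the form of (1.2). After a small modification of (1.2), the $d$ coordinates of the Brownian motion give the exact value for Bachelier calls. For Black–Scholes calls, they remove asymptotically all of the bias $\Pi_\alpha-V_\alpha$ as $\alpha\to0$ (Theorem 5.1).

We now relate this to earlier work. Dual minimisation over linear families was studied by Desai et al. [5], Belomestny [1] and Lelong [14], the last of whom uses Wiener chaos. These papers give upper estimates for the error. Glasserman and Yu [8] give lower bounds on the number of paths in regression methods. We know of no earlier lower bound on the size of the martingale family for (1.2).

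The modification in Sect. 5 is not new. Rogers [19] starts his martingale when the option enters the money, and Joshi [13] and Broadie and Cao [4] drop suboptimal dates from the maximum. What we add is that this device can lower the required dimension from about $d^{q(\alpha)}$ to $d$.

Several ideas in the proofs come from other fields. Theorem 3.1 is a martingale analogue of Logan's phenomenon, by which the best $L^1$-approximation of a function with small support can be zero; see Donoho and Logan [7]. Lemma 7.3 is a restricted range inequality in the spirit of Mhaskar and Saff [17]. Placing a dual certificate in a hidden direction is the method of Diakonikolas et al. [6] in learning theory. Dimension bounds from near-orthogonality in $L^2$ are described by Hsu [10]. Our objective controls martingales only in $L^1$, where such bounds can fail; see Malykhin [16], who also obtains width bounds from higher moments. We overcome this by stopping the martingale generated by a Lewis density [15].

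Section 2 fixes the setting, and Sects. 3–5 state the results. The proofs follow in Sects. 6–9, and the Appendix lists the classical tools they use.

## 2 Setup

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with augmented filtration $(\mathcal F_t)$. The set $\mathbb T$ of exercise dates is either $[0,1]$ or a finite subset containing $0$ and $1$. Stopping times take values in $\mathbb T$ and suprema over $t$ run over $\mathbb T$, unless stated otherwise.

A *reward* is a nonnegative continuous adapted process $Y$ whose maximum $\bar Y=\sup_tY_t$ has the following properties:

- $\bar Y\in L^2$ and $\alpha_0:=P[\bar Y>0]>0$.
- The law of $\bar Y$ has no atoms in $(0,\infty)$.

Throughout, $0<\alpha<\alpha_0$. We choose $m_\alpha>0$ such that $A_\alpha:=\{\bar Y>m_\alpha\}$ has probability $\alpha$. Since $\rho_\alpha(X)=\min_m(m+E[(X-m)^+]/\alpha)$, we have
$$\Pi_\alpha=E[\bar Y\mid A_\alpha]=E[Z(m_\alpha,0)].$$
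In the notation of [2], $\rho_\alpha$ is $AV@R_{1-\alpha}$, and (1.2) corresponds to $x=-m$ and the martingale $M/\alpha$.

Let $\mathcal H$ be the space of square-integrable martingales on $[0,1]$ with $M_0=0$. We write $\|M\|_p=\|M_1\|_{L^p}$ and $M^*=\sup_{t\in[0,1]}|M_t|$. The *gain* of a linear space $\mathcal L\subseteq\mathcal H$ is
$$G_\alpha(\mathcal L)=\Pi_\alpha-\inf_{m\in\mathbb R,\,M\in\mathcal L}E[Z(m,M)]\ \in[0,\Pi_\alpha-V_\alpha].$$
For $\mathbb T=[0,1]$, the dual representation [2, Theorem 2.2] gives $G_\alpha(\mathcal H)=\Pi_\alpha-V_\alpha$. Here we use that the Doob martingales are square-integrable when $\bar Y\in L^2$.

We say that a reward is of *American call type* if $d=1$, $\mathbb T=[0,1]$, $Y_t=f(t,W_t)$, and there are $L,v_0>0$ such that
$$f(t,w)<f(s,v)\qquad\text{whenever } v\ge v_0\text{ and } w<v-L|t-s|.\tag{2.1}$$

**Example 2.1** The Bachelier call $Y_t=W_t^+$ is of this type. So is the discounted Black–Scholes call
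$$Y_t=(X_t-Ke^{-rt})^+,\qquad X_t=S_0e^{\sigma W_t+\mu t},$$
with $S_0,\sigma>0$, $K\ge0$ and $r,\mu\in\mathbb R$. Indeed, for $m>0$ we have $\{Y_t\ge m\}=\{W_t\ge b_m(t)\}$, where
$$b_m(t)=\sigma^{-1}\big(\log((m+Ke^{-rt})/S_0)-\mu t\big),\qquad |b_m'|\le(|r|+|\mu|)/\sigma.$$
This gives (2.1). By Girsanov's theorem, $\sup_t(W_t-b_m(t))\ne0$ almost surely, so $\bar Y$ has no atom at $m$.

## 3 Dual minimisation at small levels

For a continuous process $M$, put $M^\downarrow=\sup_t(-M_t)$ and $M^\circ=\min\{M_t:t\in\mathbb T,\ Y_t=\bar Y\}$. For $M\in\mathcal H$, define
$$\Gamma_\alpha(M)=E[M^\downarrow 1_{A_\alpha^c}]-E[M^\circ1_{A_\alpha}].$$
The first term is what the martingale costs on the paths that never pass the threshold. The second is what it saves on the others.

**Theorem 3.1** *Let $Y$ be a reward and $\mathcal L\subseteq\mathcal H$ a linear space.*

1) *$G_\alpha(\mathcal L)=0$ if and only if $\Gamma_\alpha\ge0$ on $\mathcal L$.*

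2) *There is $\alpha_c\in[0,\alpha_0]$ such that $G_\alpha(\mathcal L)=0$ if and only if $\alpha\le\alpha_c$.*

3) *If $\|M\|_2\le\kappa\|M\|_1$ on $\mathcal L$, then $\alpha_c\ge\min\{\alpha_0,(8\kappa)^{-2}\}$. In particular, $\alpha_c>0$ whenever $\dim\mathcal L<\infty$.*

**Remark 3.2** A similar obstruction holds for every divergence risk measure $\rho(X)=\inf_xE[\Phi^*(x+X)-x]$ considered in [2]. Since $\Phi^*$ is nondecreasing and $Y\ge0$,
$$E\Big[\sup_t\big(\Phi^*(x+Y_t)-x-M_t\big)\Big]\ge E\big[\Phi^*(x+\bar Y1_{A_\alpha})-x\big]+\Gamma_\alpha(M).$$
So for $\alpha\le\alpha_c$, no dual bound built from $\mathcal L$ lies below $\rho(\bar Y1_{A_\alpha})$.

We next include the variance penalty. For $\lambda\ge0$, let $\mathcal Q_\lambda=E[Z]+\lambda\operatorname{Var}[Z]$. Its empirical version in [2], based on independent copies $Z^{(i)}$ of $Z$, is
$$\mathcal Q_{\lambda,n}=\frac1n\sum_{i=1}^nZ^{(i)}+\frac{\lambda}{n(n-1)}\sum_{i<j}(Z^{(i)}-Z^{(j)})^2 .$$

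**Theorem 3.3** *Let $\mathcal L$ be finite-dimensional, and suppose that $\bar Y\in L^4$ and $M_1\in L^4$ for all $M\in\mathcal L$. For every $\bar\lambda\ge0$, there is $\alpha_1>0$ such that the following holds for each $\alpha<\alpha_1$ and $\lambda\in[0,\bar\lambda]$.*

1) *$\mathcal Q_\lambda$ attains its minimum on $\mathbb R\times\mathcal L$. Every minimiser $(m,M)$ satisfies $M=0$ and $2\lambda E[(\bar Y-m)^+]\le\alpha^2$.*

2) *Almost surely, for all large $n$, $\mathcal Q_{\lambda,n}$ attains its minimum on $\mathbb R\times\mathcal L$, and every minimiser has $M=0$.*

**Remark 3.4** With a fixed $\lambda>0$, the result can be worse than perfect foresight at leading order. For $Y=W^+$, part 1) forces $E[Z(m,0)]\ge m\ge(2-o(1))\sqrt{\log(1/\alpha)}$ as $\alpha\to0$. In comparison, $V_\alpha\le\Pi_\alpha\sim\sqrt{2\log(1/\alpha)}$.

## 4 Specification analysis for the class $\mathcal L$

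Let $\mathcal C_p$ consist of the $M\in\mathcal H$ for which $M_1$ lies in the sum of the Wiener chaoses of order at most $p$. The *critical degree* of a reward is
$$q(\alpha)=\inf\{p\ge1:G_\alpha(\mathcal C_p)>0\}.$$
The union of the $\mathcal C_p$ is dense in $\mathcal H$. Hence for $\mathbb T=[0,1]$, the critical degree is finite exactly when $V_\alpha<\Pi_\alpha$.

**Theorem 4.1** 1) *For every reward and every $d$, we have $q(\alpha)>\frac12\log\frac1{64\alpha}$.*

2) *For every reward of American call type,*
$$\lim_{\alpha\to0}\frac{q(\alpha)}{\log(1/\alpha)}=1.$$

For one reward and one level, there can be no lower bound on $\dim\mathcal L$, because $\mathcal L$ might contain the optimal martingale. We therefore consider a space chosen for a whole class of options.

Let $Y$ be a reward driven by a scalar Brownian motion. For a unit vector $u\in\mathbb R^d$, let $Y^u$ be the same functional of the Brownian motion $u\cdot W$. For the Black–Scholes call, this is a call on a geometric basket. Write $Z^u$ and $G^u_\alpha$ for the corresponding objects. The bound $\Pi_\alpha$ does not depend on $u$. We denote by $\operatorname{Ave}_u$ the average over $u\in\{-d^{-1/2},d^{-1/2}\}^d$.

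**Theorem 4.2** *Let $Y$ be a reward driven by a scalar Brownian motion. Fix $\alpha$ with $q=q(\alpha)<\infty$.*

1) *For every $\varepsilon\in(0,1]$, there is $C=C(Y,\alpha,\varepsilon)$ such that for all $d\ge2$ and every linear space $\mathcal L\subseteq\mathcal H$,*
$$\dim\mathcal L\le d^{\,q-\varepsilon}\quad\Longrightarrow\quad\operatorname{Ave}_uG^u_\alpha(\mathcal L)\le Cd^{-\varepsilon/8}.$$

2) *There is $c=c(Y,\alpha)>0$ such that for every $d$, some linear space $\mathcal L$ with $\dim\mathcal L\le\binom{d+q}{q}$ satisfies $G^u_\alpha(\mathcal L)\ge c$ for all unit vectors $u$.*

In part 1), the basis may be path-dependent and irregular, and it may depend on $Y$ and $\alpha$. The coefficients and the threshold are unrestricted and are optimised separately for each $u$. The bound therefore applies to every training procedure and every sample size. It does not apply to nonlinear families. In part 2), we do not claim that $c$ is comparable to $\Pi_\alpha-V_\alpha$.

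## 5 Restricting the pathwise maximum

In (1.2), the holder may collect the payoff $(Y_t-m)^+=0$ at an early date. This right is worthless in the primal problem, but it produces the term $M^\downarrow$ in $\Gamma_\alpha$. As in [4, 13], we remove it and set
$$Z^\flat(m,M)=m+\frac1\alpha\max\Big\{-M_1,\ \sup_{t:\,Y_t>m}(Y_t-m-M_t)\Big\},$$
with $\sup\emptyset=-\infty$. Then $Z^\flat\le Z$.

The expectation of $Z^\flat$ is still an upper bound. Given $\tau$, let $\tau'=\tau$ on $\{Y_\tau>m\}$ and $\tau'=1$ elsewhere. Then $\alpha(Z^\flat-m)\ge(Y_\tau-m)^+-M_{\tau'}$, and so $E[Z^\flat]\ge\rho_\alpha(Y_\tau)$.

**Theorem 5.1** *Let $Y$ be one of the calls in Example 2.1 and $u\in\mathbb R^d$ a unit vector. For the reward $Y^u$, let $U^\flat_\alpha$ be the infimum of $E[Z^\flat(m,M)]$ over $m\in\mathbb R$ and $M\in\operatorname{span}\{W^1,\dots,W^d\}$.*

1) *For the Bachelier call, $U^\flat_\alpha=V_\alpha$.*

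2) *For the Black–Scholes call, there are $C,\alpha_2>0$, independent of $d$ and $u$, such that*
$$0\le U^\flat_\alpha-V_\alpha\le\frac{C}{\sqrt{\log(1/\alpha)}}\,(\Pi_\alpha-V_\alpha)\qquad\text{for }\alpha<\alpha_2 .$$

With the original functional $Z$, the same space has gain zero for all $\alpha\le1/(32\pi)$. This is Theorem 3.1 with $\kappa^2=\pi/2$.

## 6 Proofs of Theorems 3.1 and 3.3

### 6.1 Preparations and notations

For $M\in\mathcal H$, we have $E[M^\downarrow]\ge E[M_1^-]=\frac12\|M\|_1$ and $0\le M^\downarrow+M^\circ\le2M^*$. Therefore
$$\Gamma_\alpha(M)=E[M^\downarrow]-E[(M^\downarrow+M^\circ)1_{A_\alpha}]\ge\tfrac12\|M\|_1-2E[M^*1_{A_\alpha}].\tag{6.1}$$
Pathwise,
$$\alpha\big(Z(m,M)-m\big)\ge(\bar Y-m-M^\circ)1_{A_\alpha}+M^\downarrow1_{A_\alpha^c}.$$
Since $P[A_\alpha]=\alpha$, the threshold cancels on taking expectations:
$$E[Z(m,M)]\ge\Pi_\alpha+\Gamma_\alpha(M)/\alpha\qquad\text{for all }m\in\mathbb R.\tag{6.2}$$
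Finally, $Y\ge0$ gives
$$Z(m,M)=Z(0,M)+|m|(1/\alpha-1)\qquad\text{for }m<0.\tag{6.3}$$

### 6.2 Proof of Theorem 3.1

1) If $\Gamma_\alpha\ge0$ on $\mathcal L$, then $G_\alpha(\mathcal L)=0$ by (6.2).

For the converse, let $g$ be continuous on $\mathbb T$. The right derivative of $s\mapsto\max_t(g_t-sM_t)$ at $0$ is the maximum of $-M_t$ over the maximisers of $g$. Take $g=(Y-m_\alpha)^+$. Its maximisers are those of $Y$ on $A_\alpha$, and all dates on $A_\alpha^c$. The difference quotients are bounded by $M^*$, so
$$E[Z(m_\alpha,sM)]=\Pi_\alpha+s\,\Gamma_\alpha(M)/\alpha+o(s)\qquad\text{as }s\downarrow0 .$$
Thus $\Gamma_\alpha(M)<0$ for some $M\in\mathcal L$ implies $G_\alpha(\mathcal L)>0$.

2) The events $A_\alpha$ increase with $\alpha$. By the identity in (6.1), $\Gamma_\alpha(M)$ is continuous and nonincreasing in $\alpha$. The levels with $\Gamma_\alpha\ge0$ on $\mathcal L$ therefore form a relatively closed initial interval of $(0,\alpha_0)$, possibly empty.

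3) The Cauchy–Schwarz and Doob inequalities give $E[M^*1_{A_\alpha}]\le2\sqrt\alpha\,\kappa\|M\|_1$. By (6.1), $\Gamma_\alpha\ge0$ on $\mathcal L$ if $8\kappa\sqrt\alpha\le1$. On a finite-dimensional space, all norms are equivalent. □

### 6.3 Proof of Theorem 3.3

The objective $\mathcal Q_{\lambda,n}$ is the mean plus $\lambda n/(n-1)$ times the variance under the empirical measure $P_n$. We can thus treat both parts together. Let $\mathbb P$ be $P$ or $P_n$, with expectation $\mathbb E$, and let $\mathcal Q=\mathbb E[Z]+\lambda'\operatorname{Var}_{\mathbb P}[Z]$ with $0\le\lambda'\le2\bar\lambda$.

The function $\mathcal Q(m,0)$ is continuous in $m$ and at least $m$. By (6.3), it has a minimiser, and every minimiser $m_0$ is nonnegative. Fix one, and put $Z_0=Z(m_0,0)$, $z=(\bar Y-m_0)^+$ and
$$w=1+2\lambda'(Z_0-\mathbb E[Z_0])=w_0+2\lambda'z/\alpha,\qquad w_0=1-2\lambda'\mathbb E[z]/\alpha .$$
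Then $\mathbb E[w]=1$. For $Z=Z(m,M)$, expanding the variance gives
$$\mathcal Q(m,M)-\mathcal Q(m_0,0)=\mathbb E[w(Z-Z_0)]+\lambda'\operatorname{Var}_{\mathbb P}[Z-Z_0].\tag{6.4}$$

Take $M=0$ and let $m\to m_0$ from either side. Minimality yields
$$\mathbb E[w1_{\{\bar Y>m_0\}}]\le\alpha\le\mathbb E[w1_{\{\bar Y\ge m_0\}}].$$
So some convex combination $\chi$ of these two indicators satisfies $\mathbb E[w\chi]=\alpha$. On $\{\chi<1\}$ we have $w=w_0$, hence $w_0\mathbb E[1-\chi]=1-\alpha$. It follows that
$$w\ge w_0\ge1-\alpha,\qquad 2\lambda'\mathbb E[z]\le\alpha^2.\tag{6.5}$$

Pathwise, $\alpha(Z_0-m_0)=\chi(\bar Y-m_0)$ and
$$\alpha(Z-m)\ge\chi(\bar Y-m-M^*)+(1-\chi)M^\downarrow .$$
Insert these into (6.4). The terms in $m-m_0$ cancel because $\mathbb E[w\chi]=\alpha$, and we obtain
$$\alpha\big(\mathcal Q(m,M)-\mathcal Q(m_0,0)\big)\ge(1-\alpha)\mathbb E[M^\downarrow]-2\mathbb E[w\chi M^*].\tag{6.6}$$

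We may assume $\mathcal L\neq\{0\}$. Write $M=\theta\cdot B$ for a basis $B$ of $\mathcal L$. Put $b=\sup_{t\in[0,1]}|B_t|\in L^4$ and $c=\min_{|\theta|=1}E[(\theta\cdot B)^\downarrow]>0$. Split according to whether $b\le\alpha^{-1/2}$, and use $w\le1+4\bar\lambda\bar Y/\alpha$ on the complement. This gives
$$\mathbb E[w\chi b]\le\sqrt\alpha+\mathbb E\big[(b+4\bar\lambda\bar Yb^3)1_{\{b>\alpha^{-1/2}\}}\big]=:\delta_\alpha(\mathbb P).$$
By dominated convergence, there is $\alpha_1\le1/2$ with $\delta_\alpha(P)<c/8$ for $\alpha<\alpha_1$. For such $\alpha$, the inequalities
$$\delta_\alpha(\mathbb P)<c/8,\qquad\min_{|\theta|=1}\mathbb E[(\theta\cdot B)^\downarrow]>c/2$$
hold for $\mathbb P=P$. By the strong law, they hold almost surely for $\mathbb P=P_n$ and all large $n$. The convergence is uniform in $\theta$, since $(\theta\cdot B)^\downarrow$ is $b$-Lipschitz in $\theta$.

Under these inequalities, the right-hand side of (6.6) is positive for every $M\ne0$. Together with (6.5), this proves both parts. □

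## 7 Proof of Theorem 4.1

Part 1) follows from Theorem 3.1, since Theorem A.1 allows $\kappa=e^p$ on $\mathcal C_p$. In the rest of this section, $Y$ is of American call type and $\alpha\to0$.

### 7.1 Preparations and notations

Let $\bar W=\sup_tW_t$ and define $R$ by $P[\bar W>R]=\alpha$. Then $R^2/2\sim\log(1/\alpha)$.

**Lemma 7.1** *If $R>v_0$, then $\{\bar W>R+L\}\subseteq A_\alpha\subseteq\{\bar W\ge R-L\}$.*

*Proof* By (2.1), if $\bar W(\omega)\ge v_0$ and $\bar W(\omega)>\bar W(\omega')+L$, then $\bar Y(\omega)>\bar Y(\omega')$. So $\bar W(\omega)>R+L$ implies $P[\bar Y<\bar Y(\omega)]>1-\alpha$, and hence $\bar Y(\omega)>m_\alpha$. Likewise, $\bar W(\omega)<R-L$ implies $P[\bar Y>\bar Y(\omega)]>\alpha$, and hence $\bar Y(\omega)<m_\alpha$. □

**Lemma 7.2** *Let $N$ be a martingale with $E[|N_1|]\le\delta$ and $E[N_1^2]\le D^2$, where $0<\delta\le D$. Then $E[N^*]\le2\delta(1+\log(D/\delta))$. In particular, $E[M^*]\le2(p+1)\|M\|_1$ for $M\in\mathcal C_p$.*

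*Proof* Integrate Doob's bounds $P[N^*>x]\le\min\{1,\delta/x,D^2/x^2\}$ over $x>0$. For the last claim, use Theorem A.1. □

**Lemma 7.3** *Let $M\in\mathcal C_p$, $t\in(0,1]$ and $s\ge1$, and put $y=\sqrt{2p+1}+2s$. Then*
$$E[M^*1_{\{W_t\ge y\}}]\le(p+1)e^{-s^2}E[M^*].$$

*Proof* Let $h_j$ be the Hermite functions of Theorem A.2, and put $x_1=y-s$. For $j\le p$ and $x\ge x_1$, we have $x^2-2j-1\ge s^2$. The functions $\pm h_j(x)-e^{-s(x-x_1)}$ are nonpositive at $x_1$ and vanish at infinity. By the differential equation for $h_j$, their second derivative is positive wherever they are positive. They therefore have no positive maximum on $[x_1,\infty)$. This gives $|h_j(x)|\le e^{-s(x-x_1)}$ there, and so $\int_y^\infty|h_j|\,dx\le e^{-s^2}$.

Let $\gamma$ be the standard normal density and $F$ an $\mathbb R^n$-valued polynomial of degree at most $p$. Then $F\gamma=\sum_{j\le p}h_j\int F\gamma h_j\,dx$. Since $|h_j|\le1$,
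$$\int_y^\infty|F|_\infty\,\gamma\,dx\le(p+1)e^{-s^2}\int_{\mathbb R}|F|_\infty\,\gamma\,dx .$$
The vector $(M_{t_1},\dots,M_{t_n})$ is a polynomial of degree at most $p$ in $g=W_t/\sqrt t$, with coefficients independent of $g$. Apply the last inequality conditionally on these coefficients, and note that $\{W_t\ge y\}\subseteq\{g\ge y\}$. Finally, let the $t_i$ become dense in $[0,1]$. □

### 7.2 The lower bound

Fix $\varepsilon\in(0,1)$ and an integer $J\ge64/\varepsilon^2$. Let $p=\lfloor(1-\varepsilon)^2R^2/2\rfloor$ and $M\in\mathcal C_p$.

Let $D$ be the event that $|W_t-W_{i/J}|>\varepsilon R/4$ for some $1\le i\le J$ and some $t\in[(i-1)/J,i/J]$. The reflection principle gives $P[D]\le2Je^{-2R^2}$. By Theorem A.1 and the Cauchy–Schwarz and Doob inequalities,
$$E[M^*1_D]\le2\sqrt{2J}\,e^{p-R^2}\|M\|_1 .$$

For large $R$, Lemma 7.1 shows that on $A_\alpha\setminus D$, some $W_{i/J}$ is at least $(1-\varepsilon/2)R$. This number exceeds $\sqrt{2p+1}+2s$ with $s=\varepsilon R/8$. Lemmas 7.2 and 7.3 yield
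$$E[M^*1_{A_\alpha\setminus D}]\le2J(p+1)^2e^{-\varepsilon^2R^2/64}\|M\|_1 .$$

Both coefficients of $\|M\|_1$ tend to zero. By (6.1), $\Gamma_\alpha\ge0$ on $\mathcal C_p$ for small $\alpha$, so that $q(\alpha)>p$. Hence $\liminf q(\alpha)/\log(1/\alpha)\ge(1-\varepsilon)^2$.

### 7.3 The upper bound

Fix $\varepsilon\in(0,1)$, and put $a=(1+\varepsilon)R$ and $\mathcal E_t=\exp(aW_t-a^2t/2)$. Below, $c$ denotes positive constants depending only on $\varepsilon$ and $L$. We first show that this exponential martingale saves much more than it costs, and then approximate it by a polynomial.

*Step 1: $E[\mathcal E^\circ1_{A_\alpha}]\ge ca$ for large $R$.*

Let $h=a^{-2}$, and let $s$ run through the multiples of $2h$ in $[1-\varepsilon/4,1-2h]$. There are at least $ca^2$ of them. Let $F_s$ be the event on which

(a) $W_s>R+L$, and $W_t\le W_s+1/a-L(s-t)$ for all $t\le s$;

(b) $W_{s+h}\ge W_s+2/a$ and $W_{s+2h}\le W_s$;

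(c) $W_t\le W_{s+2h}+1/a-L(t-s-2h)$ for all $t\ge s+2h$.

Suppose that $a>L$, so that $Lh<1/a$. On $F_s$, we then have $W_t<W_{s+h}-L|t-s-h|$ for all $t\notin(s,s+2h)$. By (2.1), every maximiser $t$ of $Y$ lies in $(s,s+2h)$ and satisfies $W_t\ge W_{s+h}-Lh\ge W_s$. The events $F_s$ are therefore disjoint, and $\mathcal E^\circ\ge e^{-1}\mathcal E_s$ on $F_s$. They are contained in $A_\alpha$ by Lemma 7.1.

Let $P^a$ be the measure under which $W$ has drift $a$. By independence of increments,
$$E[\mathcal E_s1_{F_s}]=P^a[\text{(a)}]\;P[\text{(b)}]\;P[\text{(c)}].$$
We bound the three factors in turn.

- Since $as\ge(1+\varepsilon/2)R$, we have $P^a[W_s>R+L]\to1$ uniformly in $s$. Under $P^a$, the process $v\mapsto W_{s-v}-W_s+Lv$ is a Brownian motion with drift $L-a$. It exceeds $1/a$ with probability at most $e^{-2(a-L)/a}$. So the first factor is at least $1/2$ for large $R$.
- By scaling, the second factor is a positive universal constant.
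- By Girsanov's theorem, the third factor is at least $e^{-L-L^2/2}P[\bar W\le1/a,\ W_1\ge-1]$. By the reflection principle, this is at least $c/a$.

Summing over $s$ proves the claim.

*Step 2: polynomial approximation.*

Let $\xi=\mathcal E_1^{1/2}=\exp(aW_1/2-a^2/4)$. Its component in the $j$th chaos has squared norm $e^{-a^2/4}(a^2/4)^j/j!$. Let $\xi_n$ be the sum of the components up to order $n=\lceil(1+\varepsilon)a^2/4\rceil$. Chernoff's bound for the Poisson law gives $\|\xi-\xi_n\|_{L^2}\le e^{-ca^2}$. Since $\|\xi_n\|_{L^2}\le\|\xi\|_{L^2}=1$, we get
$$E[|\xi_n^2-\mathcal E_1|]\le2e^{-ca^2},\qquad\|\xi_n^2-\mathcal E_1\|_{L^2}\le e^{2n}+e^{a^2/2},$$
where the second bound uses Theorem A.1. By Lemma 7.2, the martingale $N_t=E[\xi_n^2\mid\mathcal F_t]-\mathcal E_t$ satisfies $E[N^*]\to0$.

Now let $M_t=E[\xi_n^2\mid\mathcal F_t]-E[\xi_n^2]$, which belongs to $\mathcal C_{2n}$. We have $M^\downarrow\le1$ and $M^\circ\ge\mathcal E^\circ-N^*-1$. Step 1 gives
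$$\Gamma_\alpha(M)\le1+E[N^*]-ca<0$$
for small $\alpha$. By Theorem 3.1, $q(\alpha)\le2n\sim(1+\varepsilon)^3\log(1/\alpha)$. Letting $\varepsilon\to0$ here and in Sect. 7.2 completes the proof. □

## 8 Proof of Theorem 4.2

### 8.1 Preparations and notations

For $i\in\{1,\dots,d\}^j$, write $u_i=u_{i_1}\cdots u_{i_j}$ and
$$I_i(f)=\int_{0<t_1<\dots<t_j<1}f\,dW^{i_1}_{t_1}\cdots dW^{i_j}_{t_j}.$$
Integrals with different multi-indices are orthogonal, and $\|I_i(f)\|_{L^2}=\|f\|$, the $L^2$-norm on the simplex.

Let $\phi$ be a centred square-integrable functional of a scalar Brownian motion, with chaos kernels $f_j$. Substituting $u\cdot W$ for that Brownian motion gives
$$\phi^u=\sum_{j\ge1}\ \sum_{i\in\{1,\dots,d\}^j}u_iI_i(f_j),\qquad E[\phi^u\phi^v]=\sum_{j\ge1}(u\cdot v)^j\|f_j\|^2.\tag{8.1}$$

Part 2) follows at once. In dimension one, choose $m$ and $M\in\mathcal C_q$ with $E[Z(m,M)]=\Pi_\alpha-c$ and $c>0$. By (8.1), $M^u$ is a polynomial in $u$ of degree at most $q$ with coefficients in $\mathcal H$. Take $\mathcal L$ to be the span of these coefficients.

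### 8.2 Outline for the proof of part 1)

The failure of all degrees below $q$ is witnessed by one random variable $\phi$ with no chaos components of order below $q$. A martingale can gain for the basket $u$ only if it is correlated with $\phi^u$ (Lemma 8.1). We stop all martingales in $\mathcal L$ on a common rare event, which changes the gain only slightly. The correlations of the stopped martingales with $\phi^u$ can then be controlled by moments (Lemma 8.2). These moments are small for most $u$.

### 8.3 Proof of part 1)

**Lemma 8.1** *There is a centred functional $\phi$ of a scalar Brownian motion, with $\|\phi\|_{L^2}\le2$ and $f_j=0$ for $j<q$, such that for all $d$, $u$, $m$ and $M\in\mathcal H$,*
$$E[Z^u(m,M)]\ge\Pi_\alpha+E[\phi^uM_1]/\alpha .$$

*Proof* In dimension one, $\Gamma_\alpha$ is sublinear on $\mathcal H$, being the expectation of a maximum of linear functionals. It satisfies $|\Gamma_\alpha(M)|\le2\|M\|_2$. By Theorem 3.1, it is nonnegative on $\mathcal C_{q-1}$, where $\mathcal C_0=\{0\}$. The Hahn–Banach theorem extends the zero functional on $\mathcal C_{q-1}$ to a linear functional below $\Gamma_\alpha$. Let $\phi$ represent this functional.

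If $M$ is adapted to $u\cdot W$, the claim is now (6.2). For general $M$, let $M'_t$ be the conditional expectation of $M_t$ given the whole path of $u\cdot W$. By independence of increments, $M'$ is a martingale in the filtration of $u\cdot W$. Jensen's inequality gives $E[Z^u(m,M)]\ge E[Z^u(m,M')]$. Moreover, $E[\phi^uM_1']=E[\phi^uM_1]$. □

Let $k=\dim\mathcal L\ge1$. Apply Theorem A.3 to the space of terminal values of $\mathcal L$, obtaining $e=(e_1,\dots,e_k)$ and $\Lambda$. Put $B_t=E[e\mid\mathcal F_t]$ and $\Lambda_t=E[\Lambda\mid\mathcal F_t]$. For $H>1$, let
$$\nu=\inf\{t\in[0,1]:\Lambda_t\ge H\}\wedge1 .$$
Then $\Lambda_\nu\le H$ and $P[\nu<1]\le1/H$. For $\psi\in L^2$, define the seminorm
$$[\psi]=\sup\{|E[\psi M_\nu]|:M\in\mathcal L,\ \|M\|_1\le1\}.$$

**Lemma 8.2** *For $\beta\ge2$ and any family $(\psi^u)$ in $L^2$,*
$$[\psi^u]\le(kH)^{1/\beta}\|\psi^u\|_{L^\beta},\tag{8.2}$$
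$$\operatorname{Ave}_u[\psi^u]\le k^{1/\beta}\sqrt{kH}\,\sup_{\|g\|_{L^2}\le1}\big(\operatorname{Ave}_u|E[\psi^ug]|^\beta\big)^{1/\beta}.\tag{8.3}$$

*Proof* Put $\eta=e/\Lambda$, so that $|\eta|\le\sqrt k$. Let $M=\theta\cdot B$ with $\|M\|_1\le1$. By Theorem A.3, $\theta=E[M_1\eta]$, and hence $|\theta|\le\sqrt k$. This gives $|M_1|\le k\Lambda$ and $|M_\nu|\le kH$. Also $E[|M_\nu|]\le1$. Hölder's inequality for the measure $|M_\nu|\,dP$ now proves (8.2).

Let $c^u=E[\psi^uB_\nu]\in\mathbb R^k$. Then $E[\psi^uM_\nu]=\theta\cdot c^u=E[M_1\,\eta\cdot c^u]$. Hölder's inequality for the measure $|M_1|\,dP$ gives
$$[\psi^u]^\beta\le k\,E[\Lambda|\eta\cdot c^u|^\beta].$$
Since $E[\Lambda]=1$, we get
$$\operatorname{Ave}_u[\psi^u]^\beta\le k\sup_{|z|\le\sqrt k}\operatorname{Ave}_u|E[\psi^u\,z\cdot B_\nu]|^\beta .$$
By the conditional Cauchy–Schwarz inequality,
$$(z\cdot B_\nu)^2\le\Lambda_\nu\, E[(z\cdot e)^2/\Lambda\mid\mathcal F_\nu].$$
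So $\|z\cdot B_\nu\|_{L^2}^2\le H|z|^2$, and (8.3) follows. □

*Step 1: reduction to stopped martingales.*

In computing $G_\alpha^u(\mathcal L)$, we may assume by (6.3) that $m\ge0$, and also that $E[Z^u(m,M)]\le\Pi_\alpha$. Since $\alpha Z^u\ge M_1^-$, we then have $\|M\|_1\le2\alpha\Pi_\alpha$.

Put $g_t=(Y^u_t-m)^+$ and $S=\sup_{t\in\mathbb T,\,t\le\nu}(g_t-M_t)$. Jensen's inequality conditionally on $\mathcal F_\nu$ gives
$$E\Big[\sup_t(g_t-M_t)\Big]\ge E[\max\{S,-M_1\}]\ge E[\max\{S,-M_\nu\}].$$
On the other hand,
$$\sup_t(g_t-M_{t\wedge\nu})\le\max\{S,-M_\nu\}+\bar Y^u1_{\{\nu<1\}}.$$
Apply Lemma 8.1 to the stopped martingale. This yields
$$G^u_\alpha(\mathcal L)\le2\Pi_\alpha[\phi^u]+\frac{\|\bar Y\|_{L^2}}{\alpha\sqrt H}.\tag{8.4}$$

*Step 2: estimating $[\phi^u]$.*

Assume $k\le d^{q-\varepsilon}$. Take $H=d^{\varepsilon/4}$ and $\beta=8q/\varepsilon$, so that $(kH)^{1/\beta}\le d^{\varepsilon/8}$. In this step, $C$ depends only on $q$ and $\varepsilon$.

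Split the series (8.1) as $\phi^u=\psi_1^u+\psi_2^u+\psi_3^u$. Here $\psi_1^u$ contains the terms with $q\le j<4q$ and pairwise distinct indices $i_1,\dots,i_j$. The other terms with $j<4q$ form $\psi_2^u$, and the terms with $j\ge4q$ form $\psi_3^u$.

For $\psi_1^u$, write $u=s/\sqrt d$ with $s\in\{-1,1\}^d$, and group the terms by their set $T$ of indices:
$$\psi_1^u=\sum_{q\le|T|<4q}\phi_T\prod_{l\in T}s_l .$$
The $\phi_T$ are orthogonal, and $\|\phi_T\|_{L^2}^2\le4\,|T|!\,d^{-|T|}\le Cd^{-q}$. For $\|g\|_{L^2}\le1$, Bessel's inequality gives
$$\operatorname{Ave}_uE[\psi_1^ug]^2=\sum_TE[\phi_Tg]^2\le Cd^{-q}.$$
The function $s\mapsto E[\psi_1^ug]$ is a polynomial of degree less than $4q$. By Theorem A.1, its $L^\beta$-norm on the cube is at most $Cd^{-q/2}$. So (8.3) gives
$$\operatorname{Ave}_u[\psi_1^u]\le Cd^{\varepsilon/8}(kHd^{-q})^{1/2}\le Cd^{-\varepsilon/4}.$$

For $\psi_2^u$, note that the proportion of multi-indices of length $j$ with a repeated entry is at most $j^2/d$. Hence $\|\psi_2^u\|_{L^2}\le Cd^{-1/2}$. By Theorem A.1 and (8.2),
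$$[\psi_2^u]\le Cd^{\varepsilon/8-1/2}.$$

For $\psi_3^u$, (8.1) gives $|E[\psi_3^u\psi_3^v]|\le4|u\cdot v|^{4q}$. The norm of the operator $\operatorname{Ave}_u\psi_3^u\otimes\psi_3^u$ on $L^2$ is at most its Hilbert–Schmidt norm. So for $\|g\|_{L^2}\le1$,
$$\operatorname{Ave}_uE[\psi_3^ug]^2\le4\big(\operatorname{Ave}_{u,v}(u\cdot v)^{8q}\big)^{1/2}\le Cd^{-2q},$$
where the last step is Theorem A.1 with degree one. Now (8.3), with $2$ in place of $\beta$, gives
$$\operatorname{Ave}_u[\psi_3^u]\le Ck\sqrt H\,d^{-q}\le Cd^{-7\varepsilon/8}.$$

Insert the three estimates into (8.4). Since $H^{-1/2}=d^{-\varepsilon/8}$, part 1) follows. □

## 9 Proof of Theorem 5.1

We write $W$ for the scalar Brownian motion $u\cdot W$. All its multiples belong to the given span. Recall that $\rho_\alpha(Y_1)\le V_\alpha\le U^\flat_\alpha$.

1) For $m\ge0$ and $M=W$,
$$\alpha(Z^\flat-m)\le\max\{-W_1,-m\}=(Y_1-m)^+-W_1 .$$
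Taking expectations and minimising over $m\ge0$ gives $U^\flat_\alpha\le\rho_\alpha(Y_1)$.

2) The constants $c,C>0$ depend only on the parameters of the call, and $\alpha$ is small. Define $R$ now by $P[W_1>R]=\alpha$, and $m$ by $b_m(1)=R$. Then $R\sim\sqrt{2\log(1/\alpha)}$, the threshold $m$ grows exponentially in $R$, and
$$\rho_\alpha(Y_1)=m+E[(Y_1-m)^+]/\alpha=E[Y_1\mid W_1>R].$$

*Step 1: the threshold is reached late.* Let $\tau=\inf\{t:Y_t\ge m\}$, with $\inf\emptyset=\infty$. The curve $b_m$ is $L$-Lipschitz, with $L$ independent of $m$. By the strong Markov property, $P[\tau\le t]\le C\,P[W_t\ge b_m(t)]$. For $t=1-s>0$ and $R\ge6L$,
$$b_m(t)/\sqrt t\ge(R-Ls)(1+s/2)\ge R+Rs/4 .$$
Since $P[W_1>R+x]\le\alpha e^{-Rx}$ for $x\ge0$, we get $P[\tau\le1-s]\le C\alpha e^{-R^2s/4}$. Hence
$$P[\tau\le1]\le C\alpha,\qquad E[(1-\tau)^+]\le C\alpha/R^2.\tag{9.1}$$

*Step 2: the bound from a linear martingale.* Take $M=\sigma mW$ and put $D_t=X_t-Ke^{-rt}-M_t$. If $Y_t>m$, then $t\ge\tau$ and
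$$Y_t-m-M_t\le(Y_1-m)^+-M_1+D_t-D_1 .$$
Therefore
$$\alpha(Z^\flat-m)\le(Y_1-m)^+-M_1+2\cdot1_{\{\tau\le1\}}\sup_{\tau\le t\le1}|D_t-D_\tau| .$$
We have
$$dD_t=\sigma(X_t-m)\,dW_t+\big((\mu+\sigma^2/2)X_t+rKe^{-rt}\big)\,dt$$
and $X_\tau=m+Ke^{-r\tau}$. It follows that $E[(X_{\tau+v}-m)^2\mid\mathcal F_\tau]\le C(1+m^2v)$ on $\{\tau+v\le1\}$. With $s=1-\tau$, Doob's inequality gives on $\{\tau\le1\}$ that
$$E\Big[\sup_{\tau\le t\le1}|D_t-D_\tau|\ \Big|\ \mathcal F_\tau\Big]\le C(\sqrt s+ms)\le C(1/m+ms).$$
By (9.1), we conclude that
$$U^\flat_\alpha-\rho_\alpha(Y_1)\le C(1/m+m/R^2)\le Cm/R^2.\tag{9.2}$$

*Step 3: the foresight bias.* Given $W_1>R$, the event $W_1\le R+1/R$ has probability at least $1-e^{-1}$. Let $t=1-R^{-2}$. Given $W_1=x\in[R,R+1/R]$, the variable $W_t-x$ is normal with mean $-x/R^2$ and variance $t/R^2$. It exceeds $1/R$ with probability at least $c$. On that event, since $X_1\ge m$,
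$$Y_t-Y_1\ge X_1\big(e^{\sigma/R-\mu/R^2}-1\big)-C/R^2\ge cm/R .$$
Thus
$$\Pi_\alpha-\rho_\alpha(Y_1)\ge E[\bar Y-Y_1\mid W_1>R]\ge cm/R .$$
Together with (9.2), this gives $\Pi_\alpha-V_\alpha\ge cm/(2R)$ and $U_\alpha^\flat-V_\alpha\le Cm/R^2$ for small $\alpha$. The claim follows. □

## Appendix

The following hypercontractive inequalities can be found in Janson [12, Chap. 5] for Gaussian variables and in O'Donnell [18, Theorems 9.21 and 9.22] for random signs.

**Theorem A.1** *Let $F$ lie in the sum of the Wiener chaoses of order at most $p$, or be a polynomial of degree at most $p$ in independent symmetric signs. Then $\|F\|_{L^\beta}\le(\beta-1)^{p/2}\|F\|_{L^2}$ for $\beta\ge2$, and $\|F\|_{L^2}\le e^p\|F\|_{L^1}$.*

The Hermite functions $h_j$ are obtained by orthonormalising $x^je^{-x^2/2}$, $j\ge0$, in $L^2(\mathbb R)$. The differential equation below is classical, and the bound is in Indritz [11].

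**Theorem A.2** *For all $j\ge0$, we have $h_j''=(x^2-2j-1)h_j$ and $|h_j|\le\pi^{-1/4}<1$.*

The last tool is the change of density of Lewis [15]. We use the convention $0/0=0$.

**Theorem A.3** *Every $k$-dimensional subspace of $L^1(P)$ has a basis $e=(e_1,\dots,e_k)$ such that $\Lambda=|e|/\sqrt k$ satisfies $E[\Lambda]=1$ and $E[e_ie_j/\Lambda]=\delta_{ij}$.*
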